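# Explicit Powered Descent Guidance in Any Convex Approach Cone with a Universal Control-Effort Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** An explicit soft-landing guidance law is derived for a lander that must stay in a closed convex cone whose apex is the landing point. The model is a point mass in constant gravity, with unbounded thrust, a quadratic control-effort cost, and an initial position interior to the cone. The law has an open-loop and a closed-loop form. Each is a single integral of the Euclidean projection onto the cone, and is elementary for pyramids and circular glide-slope cones. Both forms respect the cone and land exactly. Their cost in excess of the unconstrained minimum is at most $64/27$ times the least possible excess, for every cone, initial state, final time, and dimension. This constant is sharp for the open-loop form. Either form is exactly optimal for all data if and only if the cone is polyhedral with no obtuse dihedral angle. An open-loop refinement with $O(\varepsilon^{-1}\log\varepsilon^{-1})$ continuous-time projection and filtering steps lowers the factor to $1+\varepsilon$. The face–edge law of Frenkel and Shaferman is recovered as the case of a right-angled wedge. On their square pyramid, from some states near an edge, it costs more than 66 times as much as the new law.

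## Nomenclature

| Symbol | Meaning |
|---|---|
| $r,\ V,\ u,\ g$ | Position, velocity, thrust acceleration, and gravity |
| $t_f,\ t_{go}$ | Final time and time-to-go $t_f-t$ |
| $K,\ K^*,\ \Pi$ | Approach cone, its dual cone, and the projection onto $K$ |
| $J_u,\ J^*,\ \hat J$ | Unconstrained minimum, constrained minimum, and open-loop cost |
| $\sigma,\ \sigma_f$ | Rate parameter and its threshold $3/t_{go}$ |
| $D$ | Velocity correction at rate $\sigma$ |
| $a_N,\ W_N$ | Net acceleration command and cost-to-go estimate, truncated at rate $N$ |

## I. Introduction

Without path constraints, minimum-effort soft landing is solved by a formula: E-guidance [1], whose optimality was shown in Ref. [2]. Real descents must also keep to an approach corridor, usually a cone with its apex at the landing site. With this constraint the trajectory is normally computed by convex programming [3]. The maximum principle gives structural information about such constrained landings [4], but not an explicit law.

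Analytical laws have avoided the ground through waypoints [5] or through a hierarchical allocation of thrust [6]. Control barrier functions [7] enforce more general constraints and have been applied to the glide slope [8]. They correct a nominal command pointwise in time, which does not by itself bound the effort of the whole maneuver relative to the optimum.

The closest work, and the starting point of this paper, is that of Frenkel and Shaferman [9]. They derived a closed-loop law for a pyramid from the sequence free arc, face arc, edge arc. Their derivation imposes two orthogonal constraints. It does not cover curved cones, and Sec. V.C shows that the law can be far from optimal when neighboring faces meet at an obtuse angle.

This paper derives a law for every convex cone, with no arc sequence assumed or computed. The law is

$$u=-g-\frac{6r}{t_{go}^2}-\frac{4V}{t_{go}}+\frac43\int_{3/t_{go}}^{\infty}\big[\Pi(V+\sigma r)-(V+\sigma r)\big]\,d\sigma. \tag{1}$$

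The first three terms are E-guidance. The condition $V+\sigma r\in K$ is the barrier condition with gain $\sigma$, so the last term adds up the smallest velocity corrections over all gains above $3/t_{go}$. There is nothing to tune.

The results hold in the model of Ref. [9], which has constant gravity and unbounded thrust, for starting points interior to the cone. The law and its open-loop form are safe and land exactly (Theorems 1 and 2). They are optimal for all data precisely on the non-obtuse polyhedral cones (Theorem 3). On every cone their excess cost is within $64/27$ of the least possible excess (Theorem 4). An open-loop iteration brings this factor arbitrarily close to one, at a rate independent of the cone and the data (Theorem 5). To the author's knowledge, no earlier explicit law has a constant-factor guarantee, even for the circular cone.

Several tools are classical. The isometry in Lemma 1 is a second-order relative of one for the Cesàro operator [10]. The lower bound uses the Hardy–Rellich inequality [11] and the projective covariance of $d^4/dt^4$ [12]. Non-obtuse simplicial cones are the isotone projection cones of Isac and Németh [13], and the monotonicity of their multipliers is a least-element property [14]. The iteration is Peaceman–Rachford splitting [15], with the contraction rate of Ref. [16]. The needed forms of these tools are proved below.

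Sections II and III state the model and the problem. Section IV derives the law, Sec. V analyzes its performance, and Sec. VI concludes. The longer proofs are in the Appendices.

## II. Models Derivation

In an inertial frame centered at the landing point,

$$\dot r=V,\qquad \dot V=u+g,\qquad r(0)=r_0,\quad V(0)=V_0,$$

where $g$ is constant and $u$ is unrestricted. The vectors lie in $\mathbb R^m$, with $m=3$ for a lander.

Throughout, $K$ is a closed convex cone with apex $0$, and $r_0\in\operatorname{int}K$. The *data* are $(r_0,V_0,t_f)$, with $V_0$ arbitrary and $t_f>0$. Let $K^*=\{n: n\cdot x\ge0\text{ for all }x\in K\}$. The projection $\Pi$ is positively homogeneous and 1-Lipschitz, and

$$\Pi y-y\in K^*,\qquad(\Pi y-y)\cdot\Pi y=0,\qquad\nabla\operatorname{dist}^2(y,K)=-2(\Pi y-y). \tag{2}$$

## III. Optimization Problem Formulation

A trajectory $r\in H^2(0,t_f)$ with the given initial state is *admissible* if $r(t)\in K$ for all $t$ and $r(t_f)=V(t_f)=0$. Its cost is

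$$J=\frac12\int_0^{t_f}|u|^2dt=\frac12|g|^2t_f+g\cdot V_0+E,\qquad E=\frac12\int_0^{t_f}|\ddot r|^2dt. \tag{3}$$

The admissible set is closed and convex, and Theorem 1 shows that it is nonempty. Hence there is a unique minimizer, with cost $J^*$.

For a state $(r,V)$ at time $t<t_f$, let $\sigma_f=3/t_{go}$ and

$$y(\sigma)=V+\sigma r,\qquad q(\sigma)=\begin{cases}0,&\sigma<\sigma_f,\\ \Pi y(\sigma),&\sigma\ge\sigma_f,\end{cases}\qquad D=q-y. \tag{4}$$

For $0\le N\le\infty$, with $M=\max(N,\sigma_f)$, let

$$a_N=\frac43\int_0^MD\,d\sigma,\qquad W_N=\frac23\int_0^M|D|^2d\sigma. \tag{5}$$

If $r\in\operatorname{int}K$, then $D$ vanishes for large $\sigma$. Equation (1) reads $\ddot r=a_\infty$.

The case $N=0$ gives the unconstrained optimal acceleration and the unconstrained minimum of $E$ [2]:

$$a_0=-\frac{6r}{t_{go}^2}-\frac{4V}{t_{go}},\qquad W_0=\frac{2|V|^2}{t_{go}}+\frac{6r\cdot V}{t_{go}^2}+\frac{6|r|^2}{t_{go}^3}\ge\max\Big\{\frac{3|r|^2}{2t_{go}^3},\frac{|V|^2}{2t_{go}}\Big\}. \tag{6}$$

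Thus $J_u$ is Eq. (3) with $E=W_0(0)$, and a trajectory on which $W_0$ stays bounded lands exactly. Conversely, $W_0\to0$ as $t\to t_f$ on every admissible trajectory, because $|V|^2/t_{go}$ and $|r|^2/t_{go}^3$ are at most $\int_t^{t_f}|\ddot r|^2$.

The difference $J-J_u$ is called the *excess cost*.

## IV. Guidance Law Derivation

The projection of the straight line $r_0+sV_0$ onto $K$ is a safe path, but it may have corners. Averaging it over rescalings of time smooths the corners, and convexity keeps the average in $K$. For one particular weight, the effort of the average can be computed exactly.

### A. An Averaging Isometry

Let $\mathcal H=L^2((0,\infty),s^{-4}ds;\mathbb R^m)$, with norm $\|\cdot\|$. For $\alpha\ge2$, let $\beta$ be a random variable with density $\alpha(\alpha+1)\beta^{\alpha-1}(1-\beta)$ on $(0,1)$, and define

$$Z=\frac{\alpha-1}{(\alpha+1)\beta},\qquad(G_\alpha\zeta)(t)=\mathbb E\,\zeta(Zt).$$

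The operator $G_\alpha$ maps $K$-valued functions to $K$-valued functions. It fixes affine functions, since $\mathbb EZ=1$. Put

$$c_\alpha=\frac{16\alpha^2(\alpha-1)^3}{(\alpha+1)(2\alpha-3)^2(2\alpha-1)^2},\qquad\chi_\alpha=\frac{(2\alpha-3)(2\alpha-1)}3.$$

Only $\alpha=2$, for which $c_2=64/27$ and $\chi_2=1$, is needed before Sec. V.B.

**Lemma 1.** *(a) If $\zeta\in\mathcal H$, then $\eta=G_\alpha\zeta$ is $C^1$ on $[0,\infty)$, $\eta(0)=\eta'(0)=0$, and $\int_0^\infty|\eta''|^2=\langle A_\alpha\zeta,\zeta\rangle$. Here $A_\alpha$ is self-adjoint on $\mathcal H$, with spectrum in $\frac9{16}c_\alpha[1,\chi_\alpha^2]$. In particular,*

$$\frac12\int_0^\infty|(G_2\zeta)''|^2dt=\frac23\|\zeta\|^2. \tag{7}$$

*(b) If $\eta(0)=\eta'(0)=0$ and $\eta''\in L^2(0,\infty)$, then*

$$\|\eta\|^2\le\frac{16}9\int_0^\infty|\eta''|^2,\qquad\int_0^\infty|(G_\alpha\eta)''|^2\le c_\alpha\int_0^\infty|\eta''|^2.$$

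The proof is in Appendix A.

### B. Open-Loop Solution

**Theorem 1.** *For every cone $K$ and all data, the trajectory*

$$\hat r(t)=2\int_{t/t_f}^1(1-\beta)\,\Pi(3\beta r_0+tV_0)\,d\beta \tag{8}$$

*is admissible, its control is continuous, and its cost is*

$$\hat J=J_u+\frac23\Phi,\qquad\Phi=\int_{3/t_f}^\infty\operatorname{dist}^2(V_0+\sigma r_0,K)\,d\sigma. \tag{9}$$

*Proof.* Evaluate Eq. (4) at $t=0$ and set $p(s)=s\,q(1/s)$. This equals $\Pi(r_0+sV_0)$ for $s\le t_f/3$ and zero afterward. Hence $G_2p$ is $K$-valued, equals Eq. (8) on $[0,t_f]$, and vanishes for $t\ge t_f$.

Write $p=r_0+sV_0+\zeta$. Then $\zeta(s)=sD(1/s)$, so $\|\zeta\|^2=\int_0^\infty|D|^2d\sigma<\infty$. By Lemma 1, $G_2p$ is $C^1$ and has the required initial state. Since it vanishes beyond $t_f$, it also has the required final state. By Eq. (7), its value of $E$ is $\hat E:=W_\infty(0)$, which gives Eq. (9).

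The substitution $\beta=t\sigma/3$ gives $\hat r=r_0+tV_0+\frac23t^2\int_0^{3/t}(1-t\sigma/3)D\,d\sigma$. Therefore

$$\ddot{\hat r}(t)=\frac2tD(3/t)+\frac43\int_0^{3/t}(1-t\sigma)D(\sigma)\,d\sigma. \tag{10}$$

This is continuous on $[0,t_f]$, because $D$ is continuous on $[3/t_f,\infty)$ and eventually zero. ∎

### C. Closed-Loop Solution

At $t=0$, Eq. (10) equals $a_\infty$, so continuous replanning leads to Eq. (1). A *closed-loop trajectory* is a curve on $[0,t_f)$ with the given initial state and locally absolutely continuous velocity, such that for almost every $t$ the integral $a_\infty$ converges absolutely and $\ddot r=a_\infty$.

Define

$$R_N=\frac{16}9\iint_{0<\sigma'<\sigma<M}D(\sigma)\cdot q(\sigma')\,d\sigma'd\sigma.$$

The integrand is nonnegative by Eq. (2). For finite $N$, let $B_N=\frac29N^2|D(N)|^2$ if $N>\sigma_f$, and $B_N=0$ otherwise. Since $D\cdot y=-|D|^2$ at every rate,

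$$D(\sigma)\cdot D(\sigma')=D(\sigma)\cdot q(\sigma')+|D(\sigma)|^2+(\sigma-\sigma')\,D(\sigma)\cdot r. \tag{11}$$

**Lemma 2.** *Let $N<\infty$. Along any curve with locally absolutely continuous velocity, inside $K$ or not, for almost every $t<t_f$,*

$$\dot W_N=\tfrac12|a_N|^2-a_N\cdot\ddot r-R_N-B_N. \tag{12}$$

The proof is in Appendix B.

**Theorem 2.** *For every cone $K$ and all data, the following hold.*

*(a) A closed-loop trajectory exists. Every closed-loop trajectory is admissible and satisfies*

$$J+\int_0^{t_f}R_\infty\,dt\le\hat J. \tag{13}$$

*(b) Let $0<N<\infty$, let $w\in L^2(0,t_f)$ be a disturbance, and put $C=\hat E+\frac12\int|w|^2$. The system $\ddot r=a_N+w$ has a unique solution. It lands exactly, has $E\le C$, and satisfies $\operatorname{dist}(r(t),K)\le(18C/N^3)^{1/2}$ at all times.*

*Proof.* (b) On compact subintervals of $[0,t_f)$, $a_N$ is globally Lipschitz in $(r,V)$. This gives existence and uniqueness. Since $\frac12|a_N|^2-a_N\cdot\ddot r=\frac12|w|^2-\frac12|\ddot r|^2$, Eq. (12) gives

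$$W_N(t)+\int_0^t\big(\tfrac12|\ddot r|^2+B_N\big)\le C.$$

As $W_0\le W_N$, the landing is exact. For $t_{go}\le3/N$, Eq. (6) gives $|r|^2\le18C/N^3$. For $t_{go}>3/N$, write

$$r(t)=e^{-Nt}r_0+\int_0^te^{-N(t-t')}(V+Nr)(t')\,dt'.$$

The distance to $K$ is sublinear, so the Cauchy–Schwarz inequality gives

$$\operatorname{dist}^2(r(t),K)\le\frac1{2N}\int_0^t|D(N)|^2dt'\le\frac{9C}{4N^3}.$$

(a) Existence follows from (b) by letting $N\to\infty$, as shown in Appendix C.

Consider any closed-loop trajectory. If $r\notin K$, then $|D(\sigma)|$ grows linearly and $a_\infty$ diverges. Hence $r(t)\in K$ almost everywhere, and by continuity everywhere. For $\sigma>\max(\sigma',\sigma_f)$, every term on the right of Eq. (11) is then nonnegative. It follows that $a_N\cdot(a_\infty-a_N)\ge0$, and Eq. (12) gives

$$W_N(t)+\int_0^t\big(\tfrac12|a_N|^2+R_N\big)\le\hat E.$$

Thus $W_0$ is bounded and the landing is exact. Fatou's lemma as $N\to\infty$ gives Eq. (13). ∎

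### D. Pyramids and Circular Cones

For a pyramid, $\sigma\mapsto\Pi(V+\sigma r)$ is piecewise affine, and its break points solve linear equations. The command (1) is therefore piecewise rational in the state, and the control (10) is piecewise linear in time.

For the glide-slope cone $K=\{x_3\ge|x_h|\tan\gamma\}$, where $x_3$ is the altitude and $x_h$ is the horizontal position,

$$\Pi y-y=\begin{cases}0,&y\in K,\\ -y,&-y\in K^*,\\ (|y_h|\sin\gamma-y_3\cos\gamma)\,\big(-\tfrac{y_h}{|y_h|}\sin\gamma,\ \cos\gamma\big),&\text{otherwise.}\end{cases}$$

The break points in $\sigma$ are roots of two quadratics. Between them, the integrands are rational in $\sigma$ and in the square root of one quadratic. Equations (1), (8), and (9) are therefore elementary.

### E. Cones on Which the Law Is Optimal

Call $K$ *non-obtuse* if it is the intersection of finitely many half-spaces $n_i\cdot x\ge0$ whose unit normals satisfy $n_i\cdot n_j\le0$ for $i\ne j$. Equivalently, $K$ is polyhedral and any two of its face planes meet at a dihedral angle of at most $90^\circ$.

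**Theorem 3.** *For a closed convex cone $K$ with nonempty interior, the following are equivalent:*

1. *$K$ is non-obtuse.*
2. *The trajectory (8) is optimal for all data.*
3. *For all data, some closed-loop trajectory is optimal.*

*When they hold, the closed-loop trajectory is unique and equals (8).*

*Proof.* The implications $3\Rightarrow2\Rightarrow1$ are proved in Appendix D. Assume statement 1.

The first step is to show that $R_N=0$ whenever $r\in K$. Fix $\sigma>\sigma'\ge\sigma_f$, and let primes denote values at $\sigma'$. By Eq. (2), $D=\sum\lambda_in_i$ with $\lambda_i\ge0$ and $\lambda_i\,n_i\cdot q=0$, and likewise at $\sigma'$. Put $b^\pm=\sum(\lambda_i-\lambda_i')_\pm n_i$, using positive and negative parts. Then $b^+\cdot q=0$ and $b^+\cdot b^-\le0$, so

$$0\ge b^+\cdot(q-q')=(\sigma-\sigma')\,b^+\cdot r+|b^+|^2-b^+\cdot b^-\ge|b^+|^2.$$

Hence $b^+=0$. Pairing $b^+$ with an interior point of $K$ gives $\lambda_i\le\lambda_i'$ for all $i$. Thus $\lambda_i>0$ implies $n_i\cdot q'=0$, and $D\cdot q'=0$.

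Along any admissible trajectory, Eq. (12) now gives $\frac12|\ddot r|^2+\dot W_N\ge-B_N$. Near $t_f$, $W_N=W_0\to0$. For large $N$, $W_N(0)=\hat E$, and so

$$E\ge\hat E-\int_0^{t_f}B_N\,dt.$$

At each $t<t_f$, an active face satisfies $n_i\cdot V\ge0$. Hence $V+Nr\in K$, and $B_N(t)=0$, for large $N$. When $N>\sigma_f$, the inclusion $r(t+1/N)\in K$ also gives

$$N|D(N)|=N^2\operatorname{dist}(r+V/N,K)\le N\int_t^{t+1/N}|\ddot r|.$$

The right side is dominated by the Hardy–Littlewood maximal function of $\ddot r$, which lies in $L^2$. By dominated convergence, $\int B_N\to0$, so $E\ge\hat E$. This proves statement 2. Statement 3 and the last assertion follow from Theorem 2(a) and the uniqueness of the minimizer. ∎

### F. Final Time

Suppose that $g\ne0$ and $r_0\ne0$. Then $\hat J\to\infty$ as $t_f\to0$ and as $t_f\to\infty$. Differentiating Eq. (9) gives

$$\frac{d\hat J}{dt_f}=\frac12|g|^2-\frac2{t_f^4}\,|\Pi(3r_0+t_fV_0)|^2.$$

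The final time that minimizes $\hat J$ therefore solves

$$|g|\,t_f^2=2\,|\Pi(3r_0+t_fV_0)|. \tag{14}$$

If there are several roots, Eq. (9) selects among them. For a pyramid, the square of Eq. (14) is piecewise quartic. The three quartics of Ref. [9] correspond to a projection in the interior, on a face, and on an edge. On a non-obtuse cone, this procedure solves the free-final-time problem exactly.

## V. Performance Analysis

### A. A Universal Bound

An inversion of time removes the terminal conditions. Let

$$\ell(s)=r_0+s\Big(V_0+\frac{3r_0}{t_f}\Big),\qquad X(s)=\Big(1+\frac s{t_f}\Big)^3\,r\Big(\frac s{1+s/t_f}\Big). \tag{15}$$

**Lemma 3.** *Equation (15) is a bijection between admissible trajectories and curves $X:[0,\infty)\to K$ with $X''\in L^2$, $X(0)=\ell(0)$, and $X'(0)=\ell'(0)$. Under it, $J-J_u=\frac12\int_0^\infty|X''|^2ds$.*

*Proof.* The initial conditions correspond, and so do the path constraints, because $K$ is a cone. With $k=1+s/t_f$, one has $t_{go}=t_f/k$, $dt=k^{-2}ds$, and $X''=k^{-1}(\ddot r-a_0)$. Equation (12) with $N=0$ gives

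$$W_0(t)+\frac12\int_0^t|\ddot r|^2=W_0(0)+\frac12\int_0^s|X''|^2.$$

If $r$ is admissible, then $W_0(t)\to0$ and the cost identity follows. If $X''\in L^2$, then $\ddot r\in L^2$ and $W_0$ is bounded, so $r$ lands exactly. ∎

**Theorem 4.** *For every cone $K$ and all data,*

$$\frac9{32}\Phi\le J^*-J_u\le\frac23\Phi.$$

*Consequently, the trajectory (8) and every closed-loop trajectory satisfy*

$$J-J_u\le\frac{64}{27}\,(J^*-J_u). \tag{16}$$

*For the trajectory (8), the constant cannot be lowered, even among pyramids in $\mathbb R^3$.*

*Proof.* Let $X^*$ correspond to the minimizer. Lemmas 3 and 1(b) give

$$J^*-J_u\ge\frac9{32}\|X^*-\ell\|^2\ge\frac9{32}\int_0^\infty\frac{\operatorname{dist}^2(\ell(s),K)}{s^4}\,ds=\frac9{32}\Phi,$$

where the last step substitutes $\sigma=1/s+3/t_f$. Theorems 1 and 2(a) give the upper bounds. Sharpness is proved in Appendix E. ∎

Since $J_u\ge0$, Eq. (16) bounds the ratio of total costs as well. That ratio is close to one when the constraint is cheap. For example, if $J^*\le1.05J_u$, then $J\le1.066J^*$.

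The bound also holds with a free final time. Let $\underline J$ be the infimum of $J_u$ over $t_f$. Adding $J_u-\underline J\ge0$ to Eq. (16) and taking infima gives $\inf\hat J-\underline J\le\frac{64}{27}(\inf J^*-\underline J)$.

**Remark 1.** The cone $x_1\le\dots\le x_m$ is non-obtuse. Consider $m$ vehicles on a line, with distinct initial positions and free motion $\ell$. By Theorem 3, Lemma 3, and Eq. (7), the motion that keeps them in order for all time with least $\int|X''|^2$ is exactly $G_2(\Pi\ell)$. The path $\Pi\ell$ is their sticky-particle motion [17].

### B. Arbitrary Accuracy

Fix $\alpha\ge2$ and write $\chi=\chi_\alpha$. Let $\bar A=A_\alpha/(\frac9{16}c_\alpha\chi)$, which has spectrum in $[1/\chi,\chi]$. By Appendix A, it is a rational filter in logarithmic time, independent of $K$ and the data. Define $(P\xi)(s)=\Pi(\ell(s)+\xi(s))-\ell(s)$ and

$$\xi_0=0,\qquad\xi_{k+1}=(I-\bar A)(I+\bar A)^{-1}(2P\xi_k-\xi_k),\qquad X_k=\ell+G_\alpha P\xi_k.$$

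**Theorem 5.** *For every cone $K$ and all data, each $X_k$ defines an admissible trajectory through Eq. (15). Its cost satisfies*

$$J_k-J_u\le c_\alpha\Big[1+(\chi-1)\Big(\frac{\chi-1}{\chi+1}\Big)^k\Big]^2(J^*-J_u).$$

*For a suitable $\alpha$, the factor is at most $1+\varepsilon$ after $O(\varepsilon^{-1}\log\varepsilon^{-1})$ steps as $\varepsilon\to0$, with an absolute implied constant.*

*Proof.* The map $P$ is the projection of $\mathcal H$ onto the closed convex set $\mathcal C=\{\zeta:\ell+\zeta\in K\text{ a.e.}\}$. By Lemmas 1 and 3, each $\zeta\in\mathcal C$ gives an admissible curve $G_\alpha(\ell+\zeta)$ with excess cost $Q(\zeta)=\frac12\langle A_\alpha\zeta,\zeta\rangle$. Let $\zeta^*$ minimize $Q$ on $\mathcal C$. Lemma 1(b) gives

$$Q(\zeta^*)\le Q(X^*-\ell)\le c_\alpha(J^*-J_u).$$

Put $\xi^*=(I-\bar A)\zeta^*$. The optimality condition for $\zeta^*$ says that $P\xi^*=\zeta^*$, so $\xi^*$ is a fixed point of the iteration. The map $2P-I$ is nonexpansive, and $(I-\bar A)(I+\bar A)^{-1}$ has norm at most $\rho=(\chi-1)/(\chi+1)$. Hence $\|P\xi_k-\zeta^*\|\le\rho^k\|\xi^*\|$.

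On $[1/\chi,\chi]$ one has $(1-x)^2\le x(\chi-1)^2/\chi$. Thus $\chi\|\xi^*\|^2\le(\chi-1)^2\langle\bar A\zeta^*,\zeta^*\rangle$. Since $\bar A\le\chi I$,

$$Q(P\xi_k-\zeta^*)\le(\chi-1)^2\rho^{2k}Q(\zeta^*).$$

The triangle inequality for $\sqrt Q$ gives the bound. Finally, $c_\alpha=1+O(\alpha^{-2})$ and $\chi=O(\alpha^2)$, so it suffices to take $\alpha$ of order $\varepsilon^{-1/2}$. ∎

The factor is below $1.3$ for $(\alpha,k)=(3,16)$ and below $1.1$ for $(5,80)$. These counts refer to exact operations on functions of time and do not include discretization.

### C. Comparison with the Face–Edge Law

Let $d\ne0$ lie on an edge of a pyramid $K\subset\mathbb R^3$. Let $n$ be the inward unit normal of one adjacent face, and let $e$ be the unit vector normal to the edge that points into that face. The other face has normal $n'=n\cos\vartheta+e\sin\vartheta$, and the dihedral angle is $\pi-\vartheta$.

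Suppose that $r_n,r_e>0$ and $0<-3r_n/V_n<-3r_e/V_e<t_f$. The law of Ref. [9] applies the net accelerations $2V_n^2/(3r_n)$ and $2V_e^2/(3r_e)$ until the respective components come to rest, and it applies E-guidance along the edge. This is Eq. (1) for the right-angled wedge $\{x_n\ge0,\ x_e\ge0\}$. By Theorem 3, it is optimal for that wedge. For an obtuse edge the situation is different.

**Proposition 1.** *Suppose that $\vartheta<\pi/2$, and fix $t_f$. In nondimensional units, let $r_0=d+\delta e+\delta^2n$ and $V_0=-e-2\delta n$. The cost $J_{FE}$ of the face–edge law satisfies*

$$\liminf_{\delta\downarrow0}\frac{J_{FE}}{\hat J}\ge\frac1{\sin^2\vartheta}.$$

*Proof.* For small $\delta$, $r_0$ is interior to $K$, and the switching times are $3\delta/2<3\delta<t_f$. The $e$-component alone contributes $2/(9\delta)$ to $E$, so $J_{FE}\ge2/(9\delta)-O(1)$.

Near $d$, the pyramid coincides with the wedge $\{n\cdot x\ge0,\ n'\cdot x\ge0\}$, whose distance from $-e$ is $\sin\vartheta$. Also,

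$$y(\sigma)=\sigma d-(1-\sigma\delta)e-\delta(2-\sigma\delta)n.$$

Hence there is a $\sigma_1$, independent of $\delta$, such that

$$\operatorname{dist}(y(\sigma),K)\le(1-\sigma\delta)_+\sin\vartheta+2\delta\qquad\text{for }\sigma_1\le\sigma\le2/\delta.$$

The distance is zero for $\sigma\ge2/\delta$ and is never larger than $|V_0|$. Equation (9) gives $\hat J\le2\sin^2\vartheta/(9\delta)+O(1)$. ∎

The final time prescribed in Ref. [9] depends only on gravity and the along-edge state, so it is independent of $\delta$ and is covered. The square pyramid simulated there has faces inclined at $5^\circ$. Then $\cos\vartheta=\cos^25^\circ$, and $1/\sin^2\vartheta>66$. The loss arises because the face–edge law stops the lateral motion at the edge, while the new law carries it on over the next face.

## VI. Conclusions

A single explicit guidance law was obtained for all convex approach cones, under constant gravity and unbounded thrust. It is safe, lands exactly, and has an excess cost within $64/27$ of the least possible. It is optimal for all data exactly when the cone is non-obtuse. For other cones, including circular ones, an open-loop iteration approaches the optimum at a universal rate.

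The best constant for the closed-loop form may be smaller than $64/27$. Uniqueness of closed-loop trajectories was proved only for non-obtuse cones and for the truncated law. Thrust bounds were not treated.

## Appendix A: Proof of Lemma 1

(a) For $\operatorname{Re}z<\alpha$,

$$\mathbb EZ^z=\frac{\alpha(\alpha+1)}{(\alpha-z)(\alpha+1-z)}\Big(\frac{\alpha-1}{\alpha+1}\Big)^z,\qquad\text{so}\quad(\mathbb EZ^{3/2})^2=c_\alpha.$$

The map $\tilde\zeta(x)=e^{-3x/2}\zeta(e^x)$ is unitary from $\mathcal H$ to $L^2(\mathbb R)$. Under it, $\tilde\eta(x)=\mathbb E[Z^{3/2}\tilde\zeta(x+\ln Z)]$. This is a convolution with a kernel in $L^1\cap L^2$, and its Fourier multiplier is $\mathbb EZ^z$ with $z=\frac32+i\omega$.

The multiplier is $O(\omega^{-2})$, so $\tilde\eta\in H^2(\mathbb R)$. Thus $\tilde\eta$ and $\tilde\eta'$ are bounded and continuous, which gives $\eta=O(s^{3/2})$ and $\eta'=O(s^{1/2})$. Moreover,

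$$\eta''(e^x)=e^{-x/2}(\partial_x+\tfrac32)(\partial_x+\tfrac12)\tilde\eta.$$

By Plancherel's theorem, $A_\alpha$ has the multiplier

$$|z(z-1)\,\mathbb EZ^z|^2=\frac9{16}c_\alpha\chi_\alpha^2\cdot\frac{\omega^2+\frac14}{\omega^2+(\alpha-\frac32)^2}\cdot\frac{\omega^2+\frac94}{\omega^2+(\alpha-\frac12)^2}.$$

Both fractions are nondecreasing in $\omega^2$, and their product runs from $\chi_\alpha^{-2}$ to $1$. For $\alpha=2$, the multiplier is identically $4/3$.

(b) One has $\eta(s)/s^2=\int_0^1(1-b)\eta''(bs)\,db$ and $(G_\alpha\eta)''(t)=\mathbb E[Z^2\eta''(Zt)]$. By Minkowski's inequality, their $L^2$ norms are at most that of $\eta''$ times $\int_0^1(1-b)b^{-1/2}db=\frac43$ and times $\mathbb EZ^{3/2}$, respectively. ∎

## Appendix B: Proof of Lemma 2

Suppose first that $N>\sigma_f$, and put $h=D\cdot r$. For $\sigma\ne\sigma_f$, Eq. (2) gives

$$\partial_t|D|^2=-2D\cdot(\ddot r+\sigma V),\qquad\partial_\sigma|D|^2=-2h,\qquad D\cdot V=-|D|^2-\sigma h.$$

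As $\sigma$ increases through $\sigma_f$, $|D|^2$ drops by $j=|\Pi y(\sigma_f)|^2$. Also, $\dot\sigma_f=\sigma_f^2/3$. With $I_1=\int_0^M\sigma|D|^2d\sigma$ and $I_2=\int_0^M\sigma^2h\,d\sigma$,

$$\dot W_N=-a_N\cdot\ddot r+\tfrac43(I_1+I_2)+\tfrac29\sigma_f^2j.$$

Integrating Eq. (11) over $0<\sigma'<\sigma<M$ gives

$$\tfrac12|a_N|^2=R_N+\tfrac{16}9I_1+\tfrac89I_2.$$

Integrating $\partial_\sigma(\sigma^2|D|^2)$ on each side of $\sigma_f$ gives

$$\tfrac49(I_1-I_2)=B_N+\tfrac29\sigma_f^2j.$$

These three equations yield Eq. (12). For $N<\sigma_f$, they hold with $j=|y(\sigma_f)|^2$ and $R_N=B_N=0$. ∎

## Appendix C: Existence of a Closed-Loop Trajectory

Let $r_N$ be the solutions in Theorem 2(b) with $w=0$. They are bounded in $H^2$. A subsequence converges in $C^1$, and weakly in $H^2$, to a trajectory $r$, which is admissible by Theorem 2(b).

Fix an integer $L\le N$. Along $r_N$, the difference $\ddot r_N-a_L$ is the integral of $\frac43D$ from $\max(L,\sigma_f)$ to $\max(N,\sigma_f)$. It therefore lies in $K^*$. Since $\partial_\sigma|D|^2=-2D\cdot r_N$, its scalar product with $r_N$ is at most $\frac23|D(\max(L,\sigma_f))|^2$. Both properties pass to the weak limit. Along $r$, for almost every $t$ and every $L$,

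$$\ddot r-a_L\in K^*,\qquad(\ddot r-a_L)\cdot r\le\tfrac23|D(\max(L,\sigma_f))|^2. \tag{17}$$

Choose $x\in\operatorname{int}K$, scaled so that $x\cdot n\ge|n|$ on $K^*$. For $L>\sigma_f$,

$$\tfrac43\int_{\sigma_f}^L|D|\,d\sigma\le x\cdot(a_L-a_0)\le x\cdot(\ddot r-a_0).$$

Thus $a_\infty$ converges absolutely for almost every $t$. Since $r\in K$, $|D|$ is nonincreasing beyond $\sigma_f$, and so $\sigma|D(\sigma)|\to0$. Equivalently,

$$\operatorname{dist}(r+sV,K)=o(s^2)\qquad(s\downarrow0). \tag{18}$$

By Eq. (17), $\nu=\ddot r-a_\infty$ satisfies $\nu\in K^*$ and $\nu\cdot r=0$ almost everywhere. It remains to show that $\nu=0$.

Fix $t\in(0,t_f)$ at which these properties hold, $V$ is differentiable, and $\nu$ is approximately continuous. The function $\nu(t)\cdot r(\cdot)$ has a minimum at $t$, so $\nu\cdot V=0$. Then $\nu\cdot D=\nu\cdot q\ge0$ at every rate, and hence $\nu\cdot a_\infty\ge0$.

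Next, choose $s_k\downarrow0$ such that $\nu_k=\nu(t+s_k)$ lies in $K^*$, is orthogonal to $r(t+s_k)$, and tends to $\nu(t)$. Taylor's formula and Eq. (18) give

$$0=\nu_k\cdot r(t+s_k)\ge\tfrac12s_k^2\,\nu_k\cdot\ddot r(t)-o(s_k^2).$$

Hence $\nu\cdot\ddot r\le0$, and $|\nu|^2=\nu\cdot\ddot r-\nu\cdot a_\infty\le0$. ∎

## Appendix D: Necessity of the Non-Obtuse Condition

*Proof of $3\Rightarrow2$.* Fix $r_0$ and $t_f$. The minimum $E^*$ of $E$ is a finite convex function of $V_0$. The minimizer $r^*$ is interior to $K$ on an initial interval and is therefore cubic there.

Take a smooth $\varphi$ supported in that interval, with $\varphi(0)=0$ and $\varphi'(0)=1$. For a small vector $v$, the competitor $r^*+\varphi v$ gives

$$E^*(V_0+v)\le E^*(V_0)-\ddot r^*(0)\cdot v+O(|v|^2).$$

By convexity, $E^*$ is differentiable with gradient $-\ddot r^*(0)$. Since $a_\infty$ is continuous at interior positions, statement 3 gives $\ddot r^*(0)=a_\infty$. By Eqs. (2) and (5), the gradient of $\hat E$ in $V_0$ is also $-a_\infty$. Hence $\hat E-E^*$ is independent of $V_0$. It vanishes at $V_0=0$, where $\Phi=0$.

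*Proof of $2\Rightarrow1$.* If $\hat J=J^*$, Eq. (13) forces $R_\infty=0$ almost everywhere along a closed-loop trajectory. Each $R_N$ with finite $N$ is continuous, so it vanishes at the initial state. Since the data are arbitrary,

$$(\Pi y(\sigma)-y(\sigma))\cdot\Pi y(\sigma')=0$$

for all $r\in\operatorname{int}K$, all $V$, and $0<\sigma'<\sigma$. By continuity and homogeneity,

$$\big(\Pi(r+sV)-r-sV\big)\cdot\Pi V=0\qquad(r\in K,\ V\in\mathbb R^m,\ s>0). \tag{19}$$

Let $x_1,x_2$ be boundary points at which $K$ has unique inward unit normals $n_1\ne n_2$. Suppose that $n_1\cdot n_2>0$. Take $r=x_1$ and $V=x_2-\lambda n_2$, with $\lambda>0$ so large that $n_1\cdot V<0$. Then $\Pi V=x_2$ and $r+sV\notin K$.

After normalization, the first factor in Eq. (19) is an inward unit normal at a point that tends to $x_1$ as $s\to0$. It therefore tends to $n_1$, and so $n_1\cdot x_2=0$. This makes $n_1$ a second normal at $x_2$, a contradiction.

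Distinct normals of this kind thus have nonpositive scalar products. They are at least $\sqrt2$ apart, so there are finitely many. A closed convex set with nonempty interior is the intersection of its supporting half-spaces at the boundary points where the normal is unique [18, Theorem 18.8]. Hence $K$ is non-obtuse. ∎

## Appendix E: Sharpness of the Constant

For $S>1$, let $f(0)=f'(0)=0$, with $f''(s)=s^{-1/2}$ on $[1,S]$ and $f''=0$ elsewhere. On $[1,S]$, $f=\frac43s^{3/2}-2s+\frac23$. Therefore

$$\int_0^\infty (f'')^2ds=\ln S,\qquad\int_1^Sf^2s^{-4}ds=\tfrac{16}9\ln S+O(1).$$

Let $b_j+k_js$ be the tangent lines of $f$ at a finite grid in $(1,S]$, so that $b_j<0<k_j$. Put $\bar f=\max_j(b_j+k_js)_+$ and

$$\psi(x_1,x_2)=\max\Big\{\tfrac12|x_1|,\ -x_2,\ \max_j\big[(1+b_j)x_1+k_jx_2\big]\Big\}.$$

The function $\psi$ is positive away from the origin, so $K=\{x_3\ge\epsilon\psi(x_1,x_2)\}$ is a pyramid for each $\epsilon>0$. Choose the data so that $\ell(s)=(1,s,\epsilon)$. The initial position is interior because $\psi(1,0)<1$.

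The curve $X=(1,s,\epsilon(1+f(s)))$ lies in $K$, so Lemma 3 gives $J^*-J_u\le\frac12\epsilon^2\ln S$. If $\Lambda$ is the Lipschitz constant of $\psi$, then $\operatorname{dist}(\ell(s),K)\ge\epsilon\bar f(s)/\sqrt{1+\epsilon^2\Lambda^2}$. Hence

$$\frac{\hat J-J_u}{J^*-J_u}\ge\frac{4\int_1^S\bar f^2s^{-4}ds}{3(1+\epsilon^2\Lambda^2)\ln S}.$$

Let $\epsilon\to0$, then refine the grid, and then let $S\to\infty$. The right side tends to $64/27$. ∎
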